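\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\EFred}{\mathsf{EF{+}\forall red}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zp}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\asg}[1]{\langle #1\rangle}

\title{Lattices, Strategies, and Thresholds:\\
Hard Random QBFs for Extended Frege${+}\forall$red\\
from a Worst-Case Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random quantified Boolean formulas (QBF) are known to be hard for
resolution-type calculi and a few other comparatively weak proof systems.
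We prove a superpolynomial lower bound for Extended Frege with universal
reduction, and for every other system with strategy extraction, from a
\emph{worst-case} assumption: that approximating the length of the shortest
vector of a lattice within a fixed polynomial factor requires circuits of
superpolynomial size.

Our formulas consist of independent, uniformly random clauses in the block
model of Chen and Interian, with suitably chosen block sizes, logarithmic
clause width and logarithmically many quantifier blocks. We locate their
phase transition and show that, with high probability, any winning strategy
for a false formula at the transition can be used to solve the lattice
problem on all inputs of a polynomially related dimension. The Extended Frege
bound is genuine: it survives when all propositional reasoning is free. If
the lattice problem needs circuits of size $2^{\ell^{\Omega(1)}}$ in dimension
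$\ell$, the bound becomes $2^{n^{\Omega(1)}}$, and a superpolynomial bound
holds with a constant number of blocks. An unconditional genuine lower bound
for these formulas would imply $\NP\not\subseteq\Ppoly$.
\end{abstract}

\section{Introduction}

\subsection{Proof complexity and random formulas}

A lower bound for a hand-crafted formula shows that a proof system has a
weakness. A lower bound for a random formula shows that the weakness is
typical. Results of the second kind are harder to obtain, since there is no
freedom to design the formula around the argument.

In the propositional setting, recent progress concerns random CNFs of
logarithmic width, which are hard for Cutting Planes \cite{HP17,FPPR22} and
for depth-two Frege with modular gates \cite{Con26}. Random CNFs are widely
believed to be hard for Extended Frege as well, but we know of no way to
derive this from a standard worst-case assumption.

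\subsubsection*{Genuine lower bounds for random QBFs}
A line-based propositional system becomes a proof system for quantified
Boolean formulas (QBF) once universal reduction is added \cite{BBCP20}. A
lower bound for such a system is called \emph{genuine} if it still holds when
every sound propositional inference is allowed in one step.

Beyersdorff, Blinkhorn and Hinde \cite{BBH19} gave the first genuine lower
bounds for random QBFs. Their formulas are disjunctions of independent random
components, and they have large \emph{cost}: the universal player needs
exponentially many different responses in order to win. This forces long
refutations in the QBF versions of resolution, Cutting Planes and Polynomial
Calculus, where a line can supply only few responses. The same paper observes
that these formulas are easy for Frege with universal reduction, and asks
about their complexity in calculi of other kinds.

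\subsubsection*{How hard can a random QBF be?}
This leaves open whether random QBFs are hard only because of the limited
lines of particular systems. The natural test case is Extended Frege with
universal reduction ($\EFred$). It simulates long-distance Q-resolution, the
expansion calculus IRM-calc and Merge Resolution \cite{CS24}, and its lines may
be arbitrary circuits. Counting responses is of no use against such a system.
One has to show that winning strategies are hard to \emph{compute}.

\subsection{Our contributions}

We show that winning strategies for suitable random QBFs can solve lattice
problems in the worst case. Let $G(\ell)$ be the circuit complexity of
approximating the length of the shortest vector of an $\ell$-dimensional
lattice within a certain fixed polynomial factor
(Subsection~\ref{sec:lattices}). Superpolynomial growth of $G$ is a standard
assumption of lattice cryptography, and the best known algorithms take time
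$2^{\Theta(\ell)}$.

\subsubsection{A worst-case to average-case lower bound}

\begin{thm}\label{thm:intro}
Let $n$ be a power of $2^{40}$, and consider the prefix
\[
\exists X\ \forall U\ \exists Y\ \forall z_1\exists z_2\cdots\forall z_h\ \exists T
\]
with $|X|=2n^5$, $|U|=5\log n+1$, $|Y|=|T|=n$ and $h=3\log n+1$. Draw clauses
independently and uniformly from those with one literal from $X$, one from
$Y$, $0.9\log n$ from $T$, and a literal on each of the remaining variables.
Stop as soon as the QBF is false. With probability $1-2^{-\Omega(n)}$, every
$\EFred$ refutation of the resulting formula, even a semantic one, has size at
least
\[
G\big(\lfloor n^{1/80}/2\rfloor\big)\,/\,n^{O(1)}.
\]
\end{thm}

With the same probability the formula has polynomial size. The bound is
superpolynomial if $G(\ell)=\ell^{\omega(1)}$, and it is $2^{n^{\Omega(1)}}$ if
$G(\ell)\ge 2^{\ell^{\Omega(1)}}$. Both conclusions extend to every proof
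system with strategy extraction. Under the second assumption, constantly many
quantifier blocks suffice for any prescribed quasipolynomial bound
(Corollary~\ref{cor:main}).

We also locate the phase transition explicitly, and the lower bound holds for
a range of clause numbers beyond it (Theorems~\ref{thm:transition}
and~\ref{thm:main}). The relative width of this range is polynomially small.
Our proofs need this restriction on the density, as well as the logarithmic
width and the unequal block sizes. Some complexity assumption is unavoidable:
if $\NP\subseteq\Ppoly$, then the formulas have short semantic refutations
(Proposition~\ref{prop:necessary}).

\subsubsection{A technique for embedding hard problems in random QBFs}
The main obstacle is that a refutation is chosen \emph{after} the formula, and
may contain the result of any amount of computation on it. Hiding a hard
instance in the formula therefore achieves nothing. We keep the formula fixed
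and truly random, and hide an instance of learning with errors (LWE) in the
\emph{first move of the existential player}. Each part of the prefix has a role.

\begin{itemize}
\item The block $T$ counts clauses. Once all other variables are assigned,
the remaining CNF is very likely to be satisfiable if its length is a little
below a threshold $\theta$, and unsatisfiable if it is a little above.
\item The block $Y$ holds the LWE secret. The length of the remaining CNF is an
affine function of $Y$, and the move on $X$ can prescribe its coefficients
modulo an integer $q$. LWE samples make this length fall, at the secret, into
residue classes that slightly favour satisfiability.
\item The variables $z_1,\dots,z_h$ amplify this slight advantage into an almost
certain win.
\item The block $U$ offers the universal player polynomially many independent
copies of the inner game. No move on $X$ wins all of them, so the QBF is false.
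\end{itemize}

A winning strategy must therefore choose a copy that has not been tampered
with, and to do so it has to tell LWE samples from uniform ones.

\subsection{Relation to previous work}

The closest work is \cite{BBH19}. Its semantic method was adapted to expansion
calculi in \cite{BB20}, and hardness of random QBFs for QCDCL was shown in
\cite{BB23}. These results are unconditional, but concern much weaker systems
than $\EFred$. Our formulas have polynomial cost, so their hardness has a
different origin. Conditional $\EFred$ lower bounds are known for QBFs that
explicitly encode a hard function \cite{BBCP20}. Likewise, the classical
applications of cryptography in proof complexity use formulas that describe a
cryptographic scheme \cite{KP98}. To our knowledge, a worst-case assumption has
not previously been shown to give proof-size lower bounds for uniformly random
clauses in a system of this strength.

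Several of our ingredients are borrowed. The worst-case hardness of LWE is
from \cite{Reg09,Pei09,MP12,BLPRS13}. The idea that a hidden periodic structure
biases a threshold function underlies the lattice-based hardness of agnostic
learning of halfspaces \cite{Tie23,DKR23}, which builds on \cite{BRST21}; see
\cite{VV25} for a lattice reduction to a random constraint problem. Those
results concern algorithms that receive the random instance as input, whereas
our strategies may depend on it arbitrarily. Our use of the most frequent
response resembles the hardness proof for range avoidance in \cite{ILW23}, and
the combination of a counting argument with pseudorandomness goes back to
Naor's commitment scheme \cite{Nao91}. Amplification by AND/OR trees is
classical \cite{Pea80,Val84,Ajt83}. Random $k$-SAT with growing $k$ is studied
in \cite{FW05,CF08,LGX12}. We need a window narrower than the square root of
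the number of clauses, which those papers do not give, and we obtain it by
counting locally maximal solutions as in \cite{DB97,KKKS98}.

\subsection{Organisation of the paper}
Section~\ref{sec:prelims} collects background. Section~\ref{sec:framework}
defines the random formulas, and Section~\ref{sec:transition} locates their
phase transition. The Embedding Theorem is proved in
Section~\ref{sec:embedding} and applied in Section~\ref{sec:bounds}.
Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelims}

We write $\log$ for the binary logarithm, and $a=b\pm c$ for $|a-b|\le c$.

\subsection{Quantified Boolean formulas}
A QBF $\Phi=\mathcal Q\cdot\phi$ consists of a prefix $\mathcal Q$ of alternately
quantified blocks of variables and a CNF $\phi$, whose clauses we count with
multiplicity. The set of total assignments to a set $X$ of variables is
$\asg X$, and square brackets denote restriction. In the \emph{evaluation
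game}, the $\exists$-player and the $\forall$-player assign their blocks from
left to right, and the $\exists$-player wins if $\phi$ is satisfied. The QBF is
true if the $\exists$-player has a winning strategy. Otherwise it is false, and
the $\forall$-player has one.

\subsection{Extended Frege with universal reduction}
We take the lines of Extended Frege to be Boolean circuits. Following
\cite{BBH19}, a \emph{semantic $\EFred$ refutation} of $\Phi$ is a sequence of
circuits over the variables of $\Phi$, ending in the constant $\bot$, in which
each line
\begin{itemize}
\item is a clause of $\phi$, or
\item is semantically entailed by the earlier lines, or
\item is equivalent to $C[\beta]$, where $\beta$ is a partial assignment to a
universal block, and $C$ is an earlier line with no variable to the right of
that block.
\end{itemize}
Its size is the total size of its lines. Ordinary $\EFred$ refutations are a
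special case, and lower bounds for semantic refutations are genuine.

A proof system has \emph{strategy extraction} if, whenever $\Phi$ has a
refutation $\pi$, some winning $\forall$-strategy for $\Phi$ is computed by
circuits of size polynomial in $|\pi|+|\Phi|$.

\subsection{Lattices and learning with errors}\label{sec:lattices}
An instance of $\mathrm{GapSVP}_\gamma$ consists of a lattice basis in
$\ZZ^{\ell\times\ell}$ and a number $r$. The task is to decide whether the
shortest non-zero lattice vector has Euclidean length at most $r$ or more than
$\gamma r$, given that one of these holds. Let $G(\ell)$ be the least size of a
circuit solving this problem for $\gamma=\ell^{c_0}$ on all instances whose
numbers have at most $\ell^3$ bits. (Any other polynomial bound on the bit
length would do.) Here $c_0$ is the constant of Theorem~\ref{thm:lwe}.

\begin{defi}[distinguisher]
Let $\ell=\lfloor\sqrt d/2\rfloor$ and $Q=2^\ell$. A \emph{$d$-distinguisher} is
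a randomised circuit on inputs $(A,b)\in\ZZ_Q^{d^2\times d}\times\ZZ_Q^{d^2}$
with two properties.
\begin{itemize}
\item It accepts a uniform input with probability at least $2/3$.
\item For every $s\in\{0,1\}^d$ and every integer vector $e$ with
$\|e\|_\infty\le Q/d^5$, it accepts $(A,As+e)$, for uniform $A$, with
probability at most $1/3$.
\end{itemize}
\end{defi}

\begin{thm}[Brakerski et al.\ \cite{BLPRS13}, building on \cite{Reg09,Pei09,MP12}]
\label{thm:lwe}
For a suitable absolute constant $c_0$ and all large $d$, if there is a
$d$-distinguisher of size $S$, then $G(\lfloor\sqrt d/2\rfloor)\le S\cdot d^{O(1)}$.
\end{thm}

This is the classical reduction to LWE with a binary secret, in circuit form.
For the reader's convenience we trace the parameters. By \cite{Pei09},
$\mathrm{GapSVP}_{\tilde O(\ell/\alpha)}$ reduces to search LWE with dimension
$\ell$, modulus $2^\ell$ and Gaussian noise rate $\alpha=d^{-7}$. By
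\cite{MP12}, this reduces to decision LWE with rate $\alpha'=\alpha\log^2\ell$.
Since $d\ge(\ell+1)\log Q+d/2$, Theorem~4.1 of \cite{BLPRS13} reduces the latter
to decision LWE with a secret in $\{0,1\}^d$ and rate at most
$\sqrt{10d}\,\alpha'\le d^{-6}$. The noise is independent of $A$, and after
rounding its entries have absolute value at most $Q/d^5$ with overwhelming
probability. A $d$-distinguisher therefore solves the last problem with
constant advantage. Repetition and fixing the random bits give a deterministic
circuit.

\section{Our framework}\label{sec:framework}

In this section we define the random formulas. The middle part of their prefix
can be chosen in several ways, and Subsection~\ref{sec:sharp} isolates the one
property that we need from it. Subsection~\ref{sec:model} gives the model, and
Subsection~\ref{sec:extraction} reduces proof size to circuit size.

Throughout, $n$ is a sufficiently large power of $2^{40}$, and
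\[
k=0.9\log n,\qquad L=2^k=n^{0.9},\qquad \sigma=n^{0.95}.
\]
The parameter $d$ is a power of two with $\log^3 n\le d\le n^{1/40}$.

\subsection{Sharp prefixes}\label{sec:sharp}
Let $\Zp$ be a prefix on a set $Z$ of $h=O(\log n)$ variables, whose first and
last blocks are universal. Implied constants below may depend on the constant
in the bound on $h$. A labelling $\asg Z\to\{0,1\}$ is \emph{accepted} if
quantifying it by $\Zp$ gives a true statement. Acceptance is monotone in the
labels. Let $g(p)$ be the probability of acceptance when the labels are
independent and each is $1$ with probability $p$.

\begin{defi}[sharp prefix]
The prefix $\Zp$ is \emph{$d$-sharp at} $p^*\in[1/2,3/4]$ if
\[
g(p^*-d^{-2})\le 4^{-n}\qquad\text{and}\qquad g(p^*+d^{-2})\ge 1-4^{-n}.
\]
\end{defi}

\begin{lem}\label{lem:sharp}
\begin{enumerate}
\item[(a)] The prefix $\forall z_1\exists z_2\cdots\forall z_h$ with
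$h=3\log n+1$ is $n^{1/40}$-sharp at $p^*=(\sqrt5-1)/2$.
\item[(b)] Let $c\ge3$ be a constant, and let $d$ be the least power of two
with $d\ge\log^c n$. Then there is a $d$-sharp prefix with $O(c)$ blocks.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\psi(p)=1-(1-p^2)^2$. Then $g(p)$ is the square of the
$(\frac32\log n)$-fold iterate of $\psi$ at $p$. We have
\[
\psi(p)-p^*=(p-p^*)\big(1+p(1-p)(p+1+p^*)\big).
\]
The last factor exceeds $\sqrt2$ in a fixed neighbourhood of $p^*$, and exceeds
$1.1$ on $[1/8,7/8]$. Starting at distance $n^{-1/20}$ from $p^*$, the iterates
therefore leave $[1/8,7/8]$, on the side where they started, within
$0.1\log n+O(1)$ steps. From then on, one step replaces the distance $\eta$ to
the nearer of $0$ and $1$ by at most $4\eta^2$. After another $\log n+2$ steps,
$4\eta\le2^{-4n}$, which suffices.

(b) Let the innermost block be universal with $\lceil\log\log n\rceil$
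variables, so that it has $B\in[\log n,2\log n)$ assignments. Precede it by $2j$
alternating blocks of $\log n$ variables each. Then $g(p)$ is the $2j$-fold
iterate of $\psi(\xi)=(1-\xi)^n$ at $p^B$. The fixed point $\xi^*$ of $\psi$ lies
between $(\ln n)/(2n)$ and $(\ln n)/n$, so $p^*=(\xi^*)^{1/B}$ lies in
$[1/2,3/4]$.

Write $\xi=\xi^*e^\eta$. An application of $\psi$ reverses the sign of $\eta$, and
\[
|\ln\psi(\xi)-\ln\xi^*|\ \ge\ n|\xi-\xi^*|\ \ge\ \tfrac14(\ln n)\min(|\eta|,1).
\]
If $|p-p^*|=d^{-2}$, then initially $|\eta|\ge d^{-2}$. After $O(c)$ steps, every
iterate with $\eta<0$ thus satisfies $\xi\le\xi^*n^{-1/4}\le n^{-1.2}$. For such
$\xi$ we have $\psi(\psi(\xi))\le(n\xi)^n\le n^{-n/5}$. Subsequent iterates are
therefore alternately at most $n^{-n/5}$ and at least $1-n^{1-n/5}$. The even
ones are small if $p<p^*$ and large if $p>p^*$, so some $j=O(c)$ works.
\end{proof}

\subsection{The random formulas}\label{sec:model}
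In the model of Chen and Interian \cite{CI05}, one fixes the size of each block
and the number of literals that a clause takes from it, and then draws clauses
uniformly. We use the following parameters. From now on $\Zp$ is $d$-sharp at
$p^*$, and
\[
M=2^h,\qquad K=n^2M .
\]
Both numbers are polynomial in $n$.

\begin{defi}[random formulas]\label{def:model}
The random QBF $\Phi(\Zp,m)$ has the prefix
$\exists X\,\forall U\,\exists Y\,\Zp\,\exists T$, where $|X|=K$, $|U|=\log K$ and
$|Y|=|T|=n$. It has $m$ clauses, drawn independently and uniformly from the
clauses that contain one literal from $X$, one literal from $Y$, $k$ literals on
distinct variables of $T$, and one literal on each variable of $U\cup Z$. Its
\emph{load} is $\lambda=m/(4KM)$.
\end{defi}

In the \emph{Poisson version}, the number of clauses is Poisson with mean $m$.
It equals $m$ with probability $\Omega(m^{-1/2})$. Hence, for $m=n^{O(1)}$, an
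event of probability $2^{-\Omega(n)}$ in the Poisson version also has probability
$2^{-\Omega(n)}$ for $\Phi(\Zp,m)$. We use the Poisson version in all
calculations.

For $u\in\asg U$ and $z\in\asg Z$, the \emph{cell} $(u,z)$ consists of the
clauses whose literals on $U\cup Z$ are all falsified by $u\cup z$. The cells
partition the formula. They are independent, and each has a Poisson number of
clauses with mean $4\lambda$. This gives the following fact.

\begin{prop}\label{prop:cells}
Fix $x\in\asg X$ and, for each $u\in\asg U$, some $y_u\in\asg Y$. In the Poisson
version, the $KM$ formulas $\phi[x,u,y_u,z]$ are independent. Each consists of a
Poisson number, with mean $\lambda$, of independent uniform $k$-clauses on $T$.
\end{prop}

\subsection{Strategy extraction}\label{sec:extraction}
Only the first move of the $\forall$-player will matter.

\begin{defi}[response circuit]
Let $\Phi$ have the prefix of Definition~\ref{def:model}. A \emph{response
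circuit} for $\Phi$ is a circuit computing a function $f:\asg X\to\asg U$ such
that $\Phi[x,f(x)]$ is false for every $x$.
\end{defi}

The next lemma is the first round of the usual strategy extraction
\cite{GGB11,BBCP20,BBH19}.

\begin{lem}\label{lem:extraction}
If such a QBF $\Phi$ has a semantic $\EFred$ refutation $\pi$, then it has a
response circuit of size $|\pi|\cdot n^{O(1)}$.
\end{lem}

\begin{proof}
Given $x$, find the first line $C$ of $\pi$ that has all its variables in
$X\cup U$ and is falsified by $x\cup u$ for some $u$. Output the first such $u$.
The last line qualifies, so $C$ exists. Since $|\asg U|=K$, exhaustive search
gives a circuit of the stated size.

Suppose that $\Phi[x,u]$ is true, and fix a winning $\exists$-strategy for it. We
show by induction that all lines up to and including $C$ are satisfied by every
play that starts with $x,u$ and follows this strategy. This is clear for clauses
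and for entailed lines. For a reduction by $\beta$ on a block to the right of
$U$, apply the hypothesis to a play in which that block is overwritten by $\beta$
and all earlier moves are unchanged. For a reduction on $U$, the premise is a
line over $X\cup U$ that precedes $C$, so it is satisfied by $x\cup u'$ for every
$u'$. Thus $x\cup u$ satisfies $C$, a contradiction.
\end{proof}

\section{The phase transition}\label{sec:transition}

We first show that the satisfiability of a random $k$-CNF on $T$ is essentially
decided by its length (Subsection~\ref{sec:counter}). We then find the load at
which $\Phi(\Zp,m)$ turns false (Subsection~\ref{sec:location}).

\subsection{The innermost block counts clauses}\label{sec:counter}
Define $\theta$ by
\[
(1-1/L)^{\theta}\,(1+e^{-1/L})^n=1 .
\]
Then $\theta=Ln\ln2-O(n)$, so $\sqrt\theta=\Theta(\sigma)$. The point of the
following lemma is that its window $L\log n$ is much smaller than $\sigma$.

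\begin{lem}\label{lem:counter}
Let $F$ consist of $i$ independent uniform $k$-clauses on $n$ variables. The
probability that $F$ is satisfiable is at least $1-n^{-0.1}$ if
$i\le\theta-L\log n$, and at most $n^{-0.1}$ if $i\ge\theta+L\log n$.
\end{lem}

\begin{proof}
By monotonicity we may assume $|i-\theta|\le L\log n+1$, so that
$i=(1+O(1/L))Ln\ln2$. Write $a\lesssim b$ for $a\le(1+O(n^{-1/8}))b$, and
$a\approx b$ if also $b\lesssim a$. The \emph{measure} of a set of clauses is the
probability that a uniform clause lies in it. The set is \emph{hit} if the
formula contains one of its clauses.

For an assignment $\alpha$ and a variable $v$, let $B(\alpha,v)$ be the set of
clauses in which exactly one literal is true under $\alpha$, that literal being on
$v$. For fixed $\alpha$ these sets are disjoint, and each has measure $k/(nL)$. A
solution $\alpha$ of $F$ is \emph{maximal} if $B(\alpha,v)$ is hit for every $v$
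with $\alpha(v)=0$. A solution with the largest number of ones is maximal, so $F$
is satisfiable exactly when the number $W$ of maximal solutions is positive. Let
$\nu(\alpha)$ be the number of zeros of $\alpha$, and put
\[
\mu_\alpha=(1-1/L)^i e^{-\nu(\alpha)/L},\qquad
\mu=\sum_\alpha\mu_\alpha=(1-1/L)^{i-\theta}.
\]

\emph{A Poisson comparison.} Let $\Pr^+$ and $\Pr^-$ refer to formulas with a
Poisson number of uniform clauses, of mean $(1+n^{-1/2})Ln\ln2$ and
$(1-n^{-1/2})Ln\ln 2$ respectively. Let $\mathcal S$ be the event that one or two
specified assignments satisfy $F$. Given $\mathcal S$, the clauses of $F$ are
independent and uniform outside a set $V$ of measure at most $2/L$. By the
Chernoff bound, except with probability $e^{-\Omega(L)}$, the number of clauses
outside $V$ is at least $i$ under $\Pr^+$ and at most $i$ under $\Pr^-$. So, for
any event $\mathcal E$ that is preserved by adding clauses,
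\begin{equation}\label{eq:compare}
\Pr[\mathcal E\mid\mathcal S]\lesssim{\Pr}^+[\mathcal E].
\end{equation}
If $\mathcal E$ does not depend on clauses in $V$, then also
$\Pr[\mathcal E\mid\mathcal S]\ge\Pr^-[\mathcal E]-e^{-\Omega(L)}$.

Under $\Pr^\pm$, disjoint sets are hit independently, and $B(\alpha,v)$ is missed
with probability $(1+O(kn^{-1/2}))/L$. Hence any $j\le2n$ disjoint sets of this
form are all hit with probability $\approx e^{-j/L}$. For $j$ disjoint subsets of
such sets, the probability is $\lesssim e^{-j/L}$.

\emph{The first moment.} As $n/L=n^{0.1}$ is much smaller than $L$, it follows
that $\alpha$ is a maximal solution with probability $\approx\mu_\alpha$. Thus
$\E W\approx\mu$. If $i\ge\theta+L\log n$, then $\mu\le1/n$, which proves the
second claim.

Now let $i\le\theta-L\log n$, so that $\mu\ge n$. We will show that
\begin{equation}\label{eq:second}
\E W^2\le(1+O(n^{-1/8}))\mu^2+O(\mu).
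\end{equation}
The first claim then follows from $\Pr[W>0]\ge(\E W)^2/\E W^2$.

Let $\alpha$ and $\alpha'$ differ on a set $D$ of $r$ variables, and put
$t=(1-r/n)^k$. The clauses falsified by both have measure at most $t/L$. Therefore
\begin{align}
\Pr[\alpha'\text{ satisfies }F\mid\alpha\text{ satisfies }F]
&\le\Big(1-\frac{1-t}{L-1}\Big)^i\le e^{-i(1-t)/L},\label{eq:cond}\\
\Pr[\text{both satisfy }F]
&\le(1-1/L)^{2i}R_r,\quad\text{where }R_r=\exp\Big(\frac{i(Lt-1)}{(L-1)^2}\Big).
\label{eq:joint}
\end{align}
Pairs with $r=0$ contribute $O(\mu)$ to $\E W^2$. Three cases remain.

\emph{Case 1: $1\le r\le n^{1/4}$.} Here $i(1-t)/L=kr\ln2+o(1)$, so
\eqref{eq:cond} is at most $2L^{-r}$. Let $H$ be the set of clauses that have at
least two variables in $D$, and whose literals outside $D$ are all false under
$\alpha$ (equivalently, under $\alpha'$).

Suppose that both assignments are maximal solutions, and let $v\in D$. One of the
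two, say $\alpha$, sets $v$ to zero, so $F$ has a clause in $B(\alpha,v)$. The other
assignment satisfies this clause, which must therefore contain a second variable
of $D$ and lie in $H$. Consequently, the total number $J$ of occurrences of
variables of $D$ in clauses of the formula that lie in $H$ is at least $r$.

The clauses of $H$ with exactly $j$ variables in $D$ have measure at most
$(2kr/n)^j/L$. Markov's inequality for $n^{J/5}$ gives
\[
{\Pr}^+[J\ge r]\le n^{-r/5}\exp\Big(n\sum_{j\ge2}\big(2krn^{-4/5}\big)^j\Big)
\le2n^{-r/5}.
\]
In addition, $B(\alpha,v)$ must be hit for at least $\nu(\alpha)-r$ specified
variables $v\notin D$, and these sets are disjoint from $H$. By
\eqref{eq:compare}, both assignments are maximal solutions with probability
$O(\mu_\alpha L^{-r}n^{-r/5})$. There are at most $n^r$ choices of $\alpha'$, so
this case contributes $\mu\sum_{r\ge1}O(n^{-r/10})=O(\mu)$.

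\emph{Case 2: $n^{1/4}<r<n/3$.} We ignore maximality. Given that $\alpha$ is a
solution, the expected number of solutions at distance $r$ is at most
$\binom nr2^{-0.99n(1-t)}$, by \eqref{eq:cond}. If $r\le n/(10k)$, then
$1-t\ge0.95kr/n$, and this is at most $(en^{3/4}L^{-0.94})^r\le2^{-r}$. If
$n/(10k)<r\le n/1000$, then $1-t\ge0.09$ and $\binom nr\le2^{0.02n}$. If
$n/1000<r<n/3$, then $t=o(1)$ and $\binom nr\le2^{0.92n}$. The sum over $r$ is thus
$O(2^{-n^{1/4}})\le e^{-n/L}$. Since $\alpha$ is a solution with probability at most
$e^{n/L}\mu_\alpha$, this case contributes at most $\mu$.

\emph{Case 3: $r\ge n/3$.} Let $H'$ be the set of clauses that lie both in some
$B(\alpha,v)$ and in some $B(\alpha',v')$. Such a clause has exactly one true
literal under $\alpha$ and at most two variables in $D$. So $H'$ has measure at most
$(k/L)k^2(2/3)^{k-2}$. Under $\Pr^+$, the number of clauses in $H'$ therefore has
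mean at most $n^{0.48}$, and exceeds $\sqrt n$ with probability at most
$e^{-\sqrt n}$.

Condition on the clauses in $H'$, and suppose that there are at most $\sqrt n$ of
them. They hit at most $2\sqrt n$ of the $\nu(\alpha)+\nu(\alpha')$ sets required
for maximality. The other required sets must be hit outside $H'$, where they are
disjoint. This has probability $\lesssim e^{-(\nu(\alpha)+\nu(\alpha'))/L}$, in
comparison with which $e^{-\sqrt n}$ is negligible. By \eqref{eq:compare} and
\eqref{eq:joint}, both assignments are maximal solutions with probability
$\lesssim\mu_\alpha\mu_{\alpha'}R_r$.

Put $\xi=1-2r/n\le1/3$. Then $Lt=(1+\xi)^k$, and $i/(L-1)^2\le n^{0.1}$. If
$\xi\le n^{-1/4}$, then $R_r\le\exp(O(kn^{-0.15}))\lesssim1$, so these pairs
contribute $\lesssim\mu^2$. For the other pairs,
$R_r\le\exp(n^{0.1}(4/3)^k)\le\exp(n^{0.48})$. By Hoeffding's inequality they form a
fraction at most $e^{-\sqrt n/2}$ of all pairs. As
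$\mu_\alpha\le e^{n/L}2^{-n}\mu$ for every $\alpha$, they contribute
$e^{-\Omega(\sqrt n)}\mu^2$. This proves \eqref{eq:second}.
\end{proof}

\subsection{Locating the transition}\label{sec:location}
Let $N_\lambda$ be Poisson with mean $\lambda$. The \emph{critical load}
$\lambda^*$ is defined by
\[
\Pr[N_{\lambda^*}\le\theta]=p^*.
\]
Chebyshev's inequality gives $\lambda^*=\theta+O(\sigma)$. By Stirling's formula,
$\Pr[N_\lambda=i]=\Theta(1/\sigma)$ whenever $\lambda$ and $i$ are both
$\theta+O(\sigma)$. The derivative of $\Pr[N_\lambda\le\theta]$ with respect to
$\lambda$ is $-\Pr[N_\lambda=\lfloor\theta\rfloor]$. Hence, for
$|\lambda-\lambda^*|\le\sigma$,
\begin{equation}\label{eq:slope}
\Pr[N_\lambda\le\theta]=p^*-\Theta(1)\cdot\frac{\lambda-\lambda^*}{\sigma}.
\end{equation}

\begin{thm}\label{thm:transition}
With probability $1-2^{-\Omega(n)}$, the QBF $\Phi(\Zp,m)$ is true if its load
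satisfies $\lambda\le\lambda^*-\sigma d^{-7/4}$, and false if
$\lambda\ge\lambda^*+\sigma d^{-7/4}$.
\end{thm}

\begin{proof}
By monotonicity in $m$, we may assume $|\lambda-\lambda^*|\le\sigma$. Let $p$ be the
probability that $N_\lambda$ uniform $k$-clauses on $T$ are satisfiable. By
Lemma~\ref{lem:counter},
\[
|p-\Pr[N_\lambda\le\theta]|\le n^{-0.1}+O\big((L\log n)/\sigma\big)=o(d^{-7/4}).
\]
By \eqref{eq:slope}, we get $p\ge p^*+d^{-2}$ in the first case and
$p\le p^*-d^{-2}$ in the second. For fixed $x,u,y$, the QBF $\Phi[x,u,y]$ is true
with probability $g(p)$, by Proposition~\ref{prop:cells}.

In the first case, fix any $x$ and $y$. The probability that $\Phi[x,u,y]$ is false
for some $u$ is at most $K4^{-n}$.

In the second case, a union bound over $y$ shows that $\Phi[x,u]$ is true with
probability at most $2^{-n}$. For fixed $x$, these $K$ events depend on disjoint sets
of cells, and are independent. A union bound over $x$ shows that $\Phi$ is true with
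probability at most $2^K2^{-nK}$.
\end{proof}

\section{The Embedding Theorem}\label{sec:embedding}

In this section we turn LWE samples into moves of the $\exists$-player.
Subsection~\ref{sec:bias} shows that information about the length of a CNF modulo
$q$ makes it more likely to be satisfiable. Subsection~\ref{sec:sampler} constructs
the moves, and Subsection~\ref{sec:analysis} analyses them.

Throughout, $\lambda^*\le\lambda\le\lambda^*+\sigma d^{-5/4}$. We put $q=\sigma/d$,
which is a power of two, and all congruences are modulo $q$. Let $I_0$ be the set of
integers in $[\theta-q/4,\,\theta-q/8]$. Since $q\ge n^{0.925}$, every element of
$I_0$ is at most $\theta-L\log n$.

\subsection{Residues and bias}\label{sec:bias}

\begin{lem}\label{lem:smooth}
Let $N$ be Poisson with mean $\lambda$, or the number of heads in a fixed number, at
least $\lambda/d$, of fair coin tosses. Then $q\Pr[N\equiv\rho]=1\pm qe^{-2d}$ for
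every integer $\rho$.
\end{lem}

\begin{proof}
By Fourier inversion on $\ZZ_q$, it is enough to show $|\E\,\zeta^N|\le e^{-2d}$ for
every $q$th root of unity $\zeta\ne1$. Note that $\lambda/q^2\ge d^2/2$. In the
Poisson case, $|\E\,\zeta^N|\le\exp(-\lambda(1-\cos(2\pi/q)))\le e^{-8\lambda/q^2}$.
In the binomial case, $|\E\,\zeta^N|\le\cos(\pi/q)^{\lambda/d}\le e^{-4\lambda/(dq^2)}$.
\end{proof}

Since $d\ge\log^3n$, a product of $n^{O(1)}$ factors of the form $1\pm qe^{-2d}$ is
$1+o(1)$.

\begin{lem}\label{lem:bias}
For every $\rho\in I_0$, we have
$\Pr[N_\lambda\le\rho\mid N_\lambda\equiv\rho]\ge p^*+\Omega(1/d)$.
\end{lem}

\begin{proof}
Let $P(i)=\Pr[N_\lambda=i]$ for $i\in\ZZ$, and let
$\delta(i)=|P(i+1)-2P(i)+P(i-1)|$. The identity
\[
P(i)-2P(i-1)+P(i-2)=P(i)\,\frac{(i-\lambda)^2-i}{\lambda^2}
\]
gives $\sum_i\delta(i)\le2/\lambda$. For an integer $c$, let $S_c$ be the sum of
$P(i)$ over $|i-c|\le q/2$, with the two end terms halved. For $1\le t\le q/2$,
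\[
|P(c+t)-2P(c)+P(c-t)|\le t\sum_{|i-c|<t}\delta(i),
\]
and hence $|S_c-qP(c)|\le q^2\sum_{|i-c|<q/2}\delta(i)$. Summing over
$c=\rho,\rho-q,\rho-2q,\dots$ yields
\[
q\Pr[N_\lambda\le\rho\text{ and }N_\lambda\equiv\rho]
\ \ge\ \Pr[N_\lambda<\rho+q/2]-2q^2/\lambda .
\]
As $\rho+q/2\ge\theta+q/4$, the right-hand side is at least
$\Pr[N_\lambda\le\theta]+\Omega(q/\sigma)-O(d^{-2})$. By \eqref{eq:slope}, this is at
least $p^*-O(d^{-5/4})+\Omega(1/d)$. Now divide by $q\Pr[N_\lambda\equiv\rho]$ and use
Lemma~\ref{lem:smooth}.
\end{proof}

\subsection{From samples to moves}\label{sec:sampler}
Split $Y$ into $d$ equal parts $Y_1,\dots,Y_d$. For $s\in\{0,1\}^d$, let $y(s)$ assign
$s_j$ to every variable of $Y_j$.

Fix $u\in\asg U$. We divide each cell $(u,z)$ into $2d$ \emph{classes}. For
$j\in[d]$ and $\beta\in\{0,1\}$, the class $(z,j,\beta)$ consists of the clauses of
the cell whose $Y$-literal is on a variable of $Y_j$ and is falsified by the value
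$\beta$. Let $c_{z,j,\beta}(x)$ be the number of clauses in this class whose
$X$-literal is falsified by $x$. The length of the CNF $\phi[x,u,y(s),z]$ is then
\begin{equation}\label{eq:length}
N_z(x,s)=\sum_{j=1}^d c_{z,j,s_j}(x).
\end{equation}

A variable of $X$ is \emph{private} (for $u$) if it occurs in exactly one clause of
the cells $(u,z)$, $z\in\asg Z$. It then belongs to the class of that clause. We call
$\Phi$ \emph{regular} if, for every $u$, every class has at least $\lambda/d$ private
variables.

\begin{lem}\label{lem:regular}
The random formula is regular with probability $1-2^{-\Omega(n)}$.
\end{lem}

\begin{proof}
Fix $u$. The variables of $X$ occur independently in the cells of $u$, each a Poisson
number of times with mean $4\lambda M/K=o(1)$. The number of private variables of a
class is therefore binomial with mean $(2-o(1))\lambda/d$. By the Chernoff bound, it
is below $\lambda/d$ with probability $e^{-\Omega(\lambda/d)}\le e^{-n}$. There are
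$2dMK=n^{O(1)}$ classes in all.
\end{proof}

Let $I$ be the set of integers within distance $q/d^2$ of $I_0$, and put
$\kappa=|I_0|/|I|=1-O(d^{-2})$.

\begin{defi}[embedding]\label{def:embedding}
Let $\Phi$ be regular and let $u\in\asg U$. The randomised map $\mathcal R_u$ takes
one sample $(a_z,b_z)\in\ZZ_q^d\times\ZZ_q$ for each $z\in\asg Z$, and produces
$x\in\asg X$ as follows.
\begin{enumerate}
\item Independently for each $z$, choose $\rho_z\in I$ uniformly. Then choose
\emph{targets} $r_z=(r_{z,j,\beta})_{j,\beta}\in\ZZ_q^{2d}$ uniformly subject to
\[
r_{z,j,1}-r_{z,j,0}\equiv a_{z,j}\quad(j\in[d]),\qquad
\sum_j r_{z,j,0}\equiv\rho_z-b_z .
\]
\item Assign the variables of $X$ that are not private uniformly.
\item Independently for each class, assign its private variables uniformly subject to
$c_{z,j,\beta}(x)\equiv r_{z,j,\beta}$.
\end{enumerate}
\end{defi}

Whatever the outcome of step 2, Lemma~\ref{lem:smooth} shows that a uniform
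assignment to the private variables of a class meets its target with probability
$(1\pm qe^{-2d})/q$. This has two consequences. First, given the targets, each $x$
that meets all of them is produced with probability
\begin{equation}\label{eq:output}
(1+o(1))\,q^{2dM}\,2^{-|X|},
\end{equation}
and no other $x$ is produced. Second, step 3 can be carried out by rejection sampling
with $qn$ trials per class. So a randomised circuit of size $n^{O(1)}$, depending on
$\Phi$ and $u$, samples $\mathcal R_u$ up to statistical distance $2^{-\Omega(n)}$ on
every input.

\subsection{Correctness of the embedding}\label{sec:analysis}

\begin{thm}[Embedding Theorem]\label{thm:embedding}
Let $\lambda^*\le\lambda\le\lambda^*+\sigma d^{-5/4}$. With probability
$1-2^{-\Omega(n)}$, the QBF $\Phi=\Phi(\Zp,m)$ is regular and the following hold for
every $u\in\asg U$.
\begin{enumerate}
\item[(a)] On independent uniform samples, $\mathcal R_u$ produces each $x\in\asg X$
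with probability at least $2^{-|X|-1}$.
\item[(b)] Let $s\in\{0,1\}^d$, and let $(e_z)_z$ be any integers with
$|e_z|\le q/d^2$. On the samples $(a_z,\ a_z\cdot s+e_z)$, with independent uniform
$a_z$, the map $\mathcal R_u$ produces with probability at least $1-2^{-n}$ an $x$ for
which $\Phi[x,u]$ is true.
\end{enumerate}
\end{thm}

In part (b), the move $x$ depends on the formula, so Proposition~\ref{prop:cells} does
not apply directly. We compare $x$ with a reweighted uniform assignment, which allows
us to fix $x$ first and average over the formula afterwards.

\begin{proof}
Let $\Phi$ be regular. The map that sends $r_z$ to the $d$ differences
$r_{z,j,1}-r_{z,j,0}$ and the sum $\sum_jr_{z,j,0}$ is a surjective homomorphism
$\ZZ_q^{2d}\to\ZZ_q^{d+1}$. Uniform samples therefore give uniform targets, and (a)
follows from \eqref{eq:output}.

In the situation of (b), the same observation shows that, given the $\rho_z$, the
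vectors $r_z$ are independent and uniform subject to
\begin{equation}\label{eq:planted}
\sum_j r_{z,j,s_j}\equiv\rho_z-e_z .
\end{equation}

\emph{Removing the noise.} Call $z$ \emph{good} if $\rho_z-e_z\in I_0$. Since
$I_0\subseteq I-e_z$, each $z$ is good independently with probability $\kappa$, and
then $\rho_z-e_z$ is uniform on $I_0$. Give $z$ the label $1$ if it is good and
$\phi[x,u,y(s),z]$ is satisfiable, and the label $0$ otherwise. If this labelling is
accepted, then $\Phi[x,u,y(s)]$ is true by monotonicity, and so is $\Phi[x,u]$.

The private variables of a cell affect no other cell of $u$. Hence the targets of
those $z$ that are not good have no influence on the labelling. Without changing the
distribution of the labelling, we may thus replace the right-hand side of
\eqref{eq:planted}, for each such $z$, by a fresh uniform element of $I_0$. The
modified experiment does not depend on $(e_z)_z$, and in it $x$ is independent of the
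set of good $z$.

\emph{Reweighting.} Let $w(i)=q/|I_0|$ if $i$ is congruent to an element of $I_0$, and
$w(i)=0$ otherwise. In the modified experiment, each vector $r_z$ occurs with
probability $q^{-2d}\,w(\sum_jr_{z,j,s_j})$. By \eqref{eq:length} and
\eqref{eq:output}, each $x$ is produced with probability at most
$2\cdot2^{-|X|}\prod_zw(N_z(x,s))$. So, for every choice of $(e_z)_z$, the probability
of failure in (b) is at most
\[
\gamma_{u,s}(\Phi)=2\,\E\Big[\,\mathbf 1[\text{the labelling is not accepted}]
\prod_z w(N_z(x,s))\Big].
\]
In this expectation $x$ is \emph{uniform}, and each $z$ is independently declared good
with probability $\kappa$. Note that $\gamma_{u,s}(\Phi)$ is defined for every formula,
regular or not.

\emph{Averaging over the formula.} Fix $x$, and let $\Phi$ be drawn from the Poisson
version. By Proposition~\ref{prop:cells}, the $M$ formulas $\phi[x,u,y(s),z]$ are
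independent random $k$-CNFs with lengths distributed as $N_\lambda$. Up to the
normalising factor $(\E\,w(N_\lambda))^M$, the weight $\prod_zw(N_z(x,s))$ conditions
each length on being congruent to an element of $I_0$. The normalising factor is at
most $2$, by Lemma~\ref{lem:smooth}.

After this conditioning the labels are still independent and identically distributed.
By Lemma~\ref{lem:bias}, each length is at most $\theta-L\log n$ with probability at
least $p^*+\Omega(1/d)$. By Lemma~\ref{lem:counter}, each label is therefore $1$ with
probability at least
\[
\kappa\,(1-n^{-0.1})\big(p^*+\Omega(1/d)\big)\ \ge\ p^*+d^{-2}.
\]
As $\Zp$ is sharp, the labelling fails to be accepted with probability at most
$4^{-n}$. Averaging over $x$ gives $\E_\Phi\,\gamma_{u,s}(\Phi)\le4\cdot4^{-n}$.

By Markov's inequality and a union bound over the $K2^d$ pairs $(u,s)$, all
$\gamma_{u,s}(\Phi)$ are at most $2^{-n}$, except with probability
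$4K2^{d-n}=2^{-\Omega(n)}$. Together with Lemma~\ref{lem:regular}, this proves the
theorem.
\end{proof}

\section{Lower bounds for randomly generated formulas}\label{sec:bounds}

We now build a distinguisher from a response circuit. A distinguisher receives $d^2$
samples modulo $Q=2^{\lfloor\sqrt d/2\rfloor}$, whereas the embedding needs many more
samples, modulo $q$. The following standard conversion bridges the gap. Note that $q$
divides $Q$, because $d\ge\log^3n$.

\begin{lem}\label{lem:samples}
Let $S=n^{O(1)}$. A randomised circuit of size $n^{O(1)}$ maps
$(A,b)\in\ZZ_Q^{d^2\times d}\times\ZZ_Q^{d^2}$ to $S$ samples
$(a_i,b_i)\in\ZZ_q^d\times\ZZ_q$, such that the following hold up to statistical
distance $o(1)$.
\begin{enumerate}
\item[(a)] If $(A,b)$ is uniform, then the samples are independent and uniform.
\item[(b)] If $A$ is uniform and $b=As+e$, for fixed $s\in\{0,1\}^d$ and $e$ with
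$\|e\|_\infty\le Q/d^5$, then the $a_i$ are independent and uniform and
$b_i=a_i\cdot s+e'_i$. Here $|e'_i|\le q/d^2$, and $(e'_i)_i$ is independent of
$(a_i)_i$.
\end{enumerate}
\end{lem}

\begin{proof}
For each sample, choose a fresh uniform $v\in\{0,1\}^{d^2}$, compute
$(v^{\mathsf T}A,\ v^{\mathsf T}b)$ modulo $Q$, and keep the $\log q$ leading bits of each
coordinate.

The difference of two distinct binary vectors has an entry $1$ or $-1$, so
multiplication by a uniform matrix over $\ZZ_Q$ is a universal hash function. We apply
the leftover hash lemma with side information \cite{DORS08}: a universal hash of $t$
uniform bits into a set of size $R$ is within distance $\frac12\sqrt{RR'2^{-t}}$ of
uniform, even given the hash function and a fixed function of the bits with $R'$
values. In (a), the hash value is $(v^{\mathsf T}A,\ v^{\mathsf T}b)$. In (b), it is
$v^{\mathsf T}A$, and the side information is $v^{\mathsf T}e$. In both cases
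$RR'\le Q^{d+1}$, so the distance, averaged over the input, is at most $2^{-d^2/4}$. The
samples are independent given the input, so the total distance is at most
$S2^{-d^2/4}=o(1)$.

This proves (a). For (b), we may now treat $v^{\mathsf T}A$ as uniform and independent of
$v^{\mathsf T}e$. Write it as $(Q/q)a_i+a'$ with $0\le a'_j<Q/q$, so that $a_i$ is uniform
and independent of $a'$. Then $b_i=a_i\cdot s+e'_i$ for
$e'_i=\lfloor(a'\cdot s+v^{\mathsf T}e)\,q/Q\rfloor$, and
$|e'_i|\le d+q/d^3+1\le q/d^2$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $\Zp$ be $d$-sharp, and let the load of $\Phi=\Phi(\Zp,m)$ satisfy
\[
\lambda^*+\sigma d^{-7/4}\ \le\ \lambda\ \le\ \lambda^*+\sigma d^{-5/4}.
\]
With probability $1-2^{-\Omega(n)}$, the QBF $\Phi$ is false, and every response circuit
for $\Phi$ and every semantic $\EFred$ refutation of $\Phi$ has size at least
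\[
G\big(\lfloor\sqrt d/2\rfloor\big)\,/\,n^{O(1)}.
\]
The same holds for the first false formula obtained by drawing the clauses one at a
time.
\end{thm}

\begin{proof}
With the stated probability, $\Phi$ is false (Theorem~\ref{thm:transition}) and
satisfies the conclusions of Theorem~\ref{thm:embedding}. Fix such a formula, and let
$f$ be any response circuit for it. As $|\asg U|=K$, some response $u$ is given on at
least a fraction $1/K$ of $\asg X$.

Consider the test that takes $M$ samples, applies $\mathcal R_u$ to obtain $x$, and
accepts if $f(x)=u$. On uniform samples it accepts with probability at least $1/(2K)$,
by Theorem~\ref{thm:embedding}(a). Whenever it accepts, $\Phi[x,u]$ is false. So on
samples as in Theorem~\ref{thm:embedding}(b), it accepts with probability at most
$2^{-n}$.

Given $(A,b)$, produce $10KM$ samples by Lemma~\ref{lem:samples}. Run the test on $10K$
disjoint batches, and accept if some run accepts. A uniform input is accepted with
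probability at least $1-e^{-5}-o(1)$. For an input $(A,As+e)$, condition on the noise
$(e'_i)_i$; the acceptance probability is then at most $10K2^{-n}+o(1)=o(1)$. The error
terms also cover the replacement of $\mathcal R_u$ by its sampling circuit.

We have obtained a $d$-distinguisher of size $|f|\cdot n^{O(1)}$, and
Theorem~\ref{thm:lwe} gives the bound on $|f|$. The bound for refutations follows from
Lemma~\ref{lem:extraction}.

Finally, draw the clauses of $\Phi$ one at a time. Since $\Phi$ is false, the first
false formula consists of some of its clauses. A response circuit for that formula is
also one for $\Phi$, so the same bounds apply.
\end{proof}

Theorem~\ref{thm:intro} is the case of the prefix in Lemma~\ref{lem:sharp}(a), with
$d=n^{1/40}$. In any system with strategy extraction, a refutation $\pi$ yields a
response circuit of size $(|\pi|+|\Phi|)^{O(1)}$, so we also obtain the following.

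\begin{cor}\label{cor:main}
Let $\mathsf P$ be semantic $\EFred$, or any QBF proof system with strategy extraction.
Consider the random formulas of Theorem~\ref{thm:main}. Each of the following
conclusions holds with probability $1-2^{-\Omega(n)}$.
\begin{enumerate}
\item[(a)] If $G(\ell)=\ell^{\omega(1)}$, then with the prefix of
Lemma~\ref{lem:sharp}(a) the formulas require $\mathsf P$-refutations of size
$n^{\omega(1)}$.
\item[(b)] If $G(\ell)\ge2^{\ell^\varepsilon}$ for some $\varepsilon>0$ and all large
$\ell$, then the same formulas require size $2^{n^{\Omega(1)}}$.
\item[(c)] Under the assumption of (b), for every constant $a\ge1$ there is a choice of
$\Zp$ with a constant number of blocks for which the formulas require size at least
$2^{\log^an}$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (a) and (b) are immediate from Theorem~\ref{thm:main}. For (c), use
Lemma~\ref{lem:sharp}(b) with $c=\max(3,\,2(a+1)/\varepsilon)$. Then
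$G(\lfloor\sqrt d/2\rfloor)\ge2^{\Omega(\log^{a+1}n)}$.
\end{proof}

To finish, we show that the genuine lower bound cannot be made unconditional without
separating $\NP$ from $\Ppoly$. The refutation below is the standard one associated
with a strategy \cite{BBCP20}.

\begin{prop}\label{prop:necessary}
If $\NP\subseteq\Ppoly$, then every false QBF with the prefix of
Definition~\ref{def:model} and $n^{O(1)}$ clauses has a semantic $\EFred$ refutation of
size $n^{O(1)}$.
\end{prop}

\begin{proof}
List the universal variables from left to right as $v_1,\dots,v_t$. Since $t=O(\log n)$,
an $\exists$-strategy can be written out in polynomial size and checked in polynomial
time. So the positions won by the $\exists$-player form an $\NP$ set. By assumption,
there are then polynomial-size circuits $C_j$, each reading only variables played before
$v_j$, that compute a winning $\forall$-strategy.

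Let $D_j=\bigvee_{i\le j}(v_i\ne C_i)$. The clauses entail $D_t$. From $D_j$, universal
reduction gives $D_j[v_j\mapsto0]$ and $D_j[v_j\mapsto1]$, which together entail
$D_{j-1}$. The last line $D_0$ is $\bot$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusions}

We have shown that uniformly random clauses, under a suitable prefix and at the phase
transition, can force every winning strategy to perform a hard computation. Assuming
that lattice problems are hard in the worst case, this gives lower bounds for all proof
systems with strategy extraction at once, whether they are based on reduction, merging
or expansion.

The reason for hardness differs from the one found in \cite{BBH19}. There, the universal
player needs exponentially many responses, each of which is easy to find. Here she has
only polynomially many responses available, and the difficulty lies in choosing among
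them.

\subsubsection*{Open Problems}
Our model has logarithmic width and blocks of very different sizes. Does a similar
theorem hold for constant width, or for three blocks of equal size? Can the lower bound
be extended to densities a constant factor above the transition? Can the lattice
assumption be replaced by the existence of one-way functions? Finally, our argument says
nothing about systems without strategy extraction, or about propositional Extended Frege
on random CNFs. For these, lower bounds from a standard worst-case assumption remain
open.

\begin{thebibliography}{BLPRS13}
\small

\bibitem[Ajt83]{Ajt83} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures.
\emph{Annals of Pure and Applied Logic} 24, 1983.

\bibitem[BB20]{BB20} O.~Beyersdorff and J.~Blinkhorn. Lower bound techniques for QBF
expansion. \emph{Theory of Computing Systems} 64, 2020.

\bibitem[BB23]{BB23} O.~Beyersdorff and B.~B\"ohm. Understanding the relative strength of
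QBF CDCL solvers and QBF resolution. \emph{Logical Methods in Computer Science} 19(2), 2023.

\bibitem[BBCP20]{BBCP20} O.~Beyersdorff, I.~Bonacina, L.~Chew and J.~Pich. Frege systems
for quantified Boolean logic. \emph{Journal of the ACM} 67(2), 2020.

\bibitem[BBH19]{BBH19} O.~Beyersdorff, J.~Blinkhorn and L.~Hinde. Size, cost, and
capacity: a semantic technique for hard random QBFs. \emph{Logical Methods in Computer
Science} 15(1), 2019.

\bibitem[BLPRS13]{BLPRS13} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev and
D.~Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song and Y.~Tang. Continuous LWE.
\emph{STOC}, 2021.

\bibitem[CF08]{CF08} A.~Coja-Oghlan and A.~Frieze. Random $k$-SAT: the limiting
probability for satisfiability for moderately growing $k$. \emph{Electronic Journal of
Combinatorics} 15, N2, 2008.

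\bibitem[CI05]{CI05} H.~Chen and Y.~Interian. A model for generating random quantified
Boolean formulas. \emph{IJCAI}, 2005.

\bibitem[Con26]{Con26} J.~Conneryd. Random $(\log n)$-CNF formulas are hard for depth-2
Frege with modular gates. arXiv:2610.40397, 2026.

\bibitem[CS24]{CS24} L.~Chew and F.~Slivovsky. Towards uniform certification in QBF.
\emph{Logical Methods in Computer Science} 20(1), 2024.

\bibitem[DB97]{DB97} O.~Dubois and Y.~Boufkhad. A general upper bound for the
satisfiability threshold of random $r$-SAT formulae. \emph{Journal of Algorithms} 24, 1997.

\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~Kane and L.~Ren. Near-optimal cryptographic
hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals.
\emph{ICML}, 2023.

\bibitem[DORS08]{DORS08} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy
extractors: how to generate strong keys from biometrics and other noisy data. \emph{SIAM
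Journal on Computing} 38, 2008.

\bibitem[FPPR22]{FPPR22} N.~Fleming, D.~Pankratov, T.~Pitassi and R.~Robere. Random
$\Theta(\log n)$-CNFs are hard for cutting planes. \emph{Journal of the ACM} 69(3), 2022.

\bibitem[FW05]{FW05} A.~Frieze and N.~C.~Wormald. Random $k$-SAT: a tight threshold for
moderately growing $k$. \emph{Combinatorica} 25, 2005.

\bibitem[GGB11]{GGB11} A.~Goultiaeva, A.~Van Gelder and F.~Bacchus. A uniform approach
for generating proofs and strategies for both true and false QBF formulas. \emph{IJCAI},
2011.

\bibitem[HP17]{HP17} P.~Hrube\v s and P.~Pudl\'ak. Random formulas, monotone circuits,
and interpolation. \emph{FOCS}, 2017.

\bibitem[ILW23]{ILW23} R.~Ilango, J.~Li and R.~Williams. Indistinguishability
obfuscation, range avoidance, and bounded arithmetic. \emph{STOC}, 2023.

\bibitem[KKKS98]{KKKS98} L.~Kirousis, E.~Kranakis, D.~Krizanc and Y.~Stamatiou.
Approximating the unsatisfiability threshold of random formulas. \emph{Random Structures
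and Algorithms} 12, 1998.

\bibitem[KP98]{KP98} J.~Kraj\'\i\v cek and P.~Pudl\'ak. Some consequences of
cryptographical conjectures for $S^1_2$ and EF. \emph{Information and Computation} 140, 1998.

\bibitem[LGX12]{LGX12} J.~Liu, Z.~Gao and K.~Xu. A note on random $k$-SAT for moderately
growing $k$. \emph{Electronic Journal of Combinatorics} 19(1), P24, 2012.

\bibitem[MP12]{MP12} D.~Micciancio and C.~Peikert. Trapdoors for lattices: simpler,
tighter, faster, smaller. \emph{EUROCRYPT}, 2012.

\bibitem[Nao91]{Nao91} M.~Naor. Bit commitment using pseudorandomness. \emph{Journal of
Cryptology} 4, 1991.

\bibitem[Pea80]{Pea80} J.~Pearl. Asymptotic properties of minimax trees and
game-searching procedures. \emph{Artificial Intelligence} 14, 1980.

\bibitem[Pei09]{Pei09} C.~Peikert. Public-key cryptosystems from the worst-case shortest
vector problem. \emph{STOC}, 2009.

\bibitem[Reg09]{Reg09} O.~Regev. On lattices, learning with errors, random linear codes,
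and cryptography. \emph{Journal of the ACM} 56(6), 2009.

\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from
worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[Val84]{Val84} L.~G.~Valiant. Short monotone formulae for the majority function.
\emph{Journal of Algorithms} 5, 1984.

\bibitem[VV25]{VV25} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number
partitioning and lattices. \emph{STOC}, 2025.

\end{thebibliography}

\end{document}
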